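# Incremental k-Medians in a Directed Tree: The Greedy Order Attains the Optimal Factor 2

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many extra proxies are needed in a directed tree if proxies are installed one at a time and never moved. For nonnegative weights and lengths, we show that the first $2k-2$ proxies of the greedy order cost no more than an optimal $k$-median, simultaneously for all $k\ge2$. The bound is tight for every $k$, and no incremental method, even a randomized one, achieves a factor below 2. The best factors known before were 4 (deterministic) and $e$ (randomized), which are optimal in general networks. The first $2k-2$ greedy proxies can be found in $O(nk)$ time and $O(n)$ space. For polynomially bounded integer weights and lengths, we compute the whole order in $O(n\log^3 n)$ time and $O(n)$ space.

**Keywords:** Algorithms, Analysis of Algorithms, Greedy Algorithms, Incremental Optimization, k-Median Problem.

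## 1 Introduction

Let $T$ be a rooted tree on $n$ nodes, with nonnegative node weights and edge lengths. Any node may host a proxy, and the root always does. A request travels towards the root until it meets a proxy, and the cost of a placement is the weighted sum of the distances travelled. A $k$-median is a cheapest placement of $k$ proxies. Vigneron et al. [1] compute one in $O(Pk^2)$ time and $O(nk)$ space, where $P$ is the path length of $T$. Tamir [2] gave an $O(kn^2)$ algorithm for trees. Chrobak, Larmore and Rytter [3] and Benkoczi et al. [4] obtained $O(n\,\mathrm{polylog}\,n)$ time on directed trees for fixed values of $k$.

Optimal placements for different values of $k$ need not be nested. This already happens in the five-node example of [1, Figure 1], where the 3-median is $\{5,4,3\}$ and the 4-median is $\{5,3,2,1\}$. An operator who buys a fourth proxy must therefore dismantle the one at node 4. The question we study is how many additional proxies it takes to obtain the optimal cost at every stage without ever moving a proxy.

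Nested placements were introduced for metric spaces by Mettu and Plaxton [5]. Following Chrobak, Kenyon, Noga and Young [6], we call a sequence $V_1\subseteq V_2\subseteq\cdots$ *$\beta$-size-competitive* if each $V_k$ has at most $\beta k$ nodes and costs no more than a $k$-median. For a random sequence, the size is measured in expectation. They proved that the best possible $\beta$ for general networks is 4, or $e$ with randomization. Their sequences are unions of optimal medians of geometrically increasing sizes. To our knowledge, no better factors were known for directed or undirected trees.

Our main result is that on directed trees the best factor is exactly 2, and that it is attained by always adding the proxy that saves the most.

- The first $2k-2$ greedy proxies, root included, cost no more than a $k$-median, for every $k\ge2$ (Theorem 2.3).
- For polynomially bounded integer weights and lengths, the whole greedy order can be computed in $O(n\log^3n)$ time and $O(n)$ space, whatever the path length (Theorem 3.3).
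- There are trees on which a nested sequence that matches the optimal costs can use fewer than $2k-2$ proxies for one $k$ only by using more for another, over the range $2\le k\le n/2+1$. On these trees no factor below $2-O(1/\log n)$ is possible, even with randomization and even if the cost may exceed the optimum by a fixed factor (Section 4).

The greedy rule has long been used for placing caches, on the strength of experiments [7, 8]. Its classical analysis [9, 10] shows that $t$ steps obtain a fraction $1-e^{-t/k}$ of the best saving possible with $k$ new proxies. That bound never certifies that the optimal cost has been reached. The closest refinements we know give the fraction $3/4$ at $t=k$, for covering by halfplanes [11] or intervals [12]. On certain hierarchically separated tree metrics, the greedy rule is exactly optimal [13].

We mention that the upper bound carries over to undirected trees, with $2k-1$ facilities, but fails on series-parallel networks. Both facts are proved in the appendix.

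## 2 Notations and Preliminaries

We write $u_0$ for the root of $T$ and $T_v$ for the subtree rooted at $v$. Every node counts as its own ancestor. Node $v$ has weight $w(v)\ge0$. We let $d(v,x)$ be the length of the path from $v$ to $x$ when $x$ is an ancestor of $v$, and $d(v,x)=\infty$ otherwise. A *placement* is a set of nodes that contains $u_0$. For a placement $V$, put

$$\delta_V(v)=\min_{x\in V}d(v,x),\qquad \mathrm{cost}(V)=\sum_{v\in T}w(v)\,\delta_V(v).$$

As in [1], $\|T\|_k$ denotes the least cost of a placement of $k$ nodes. The *gain* of a set $A$ of nodes is

$$\mathrm{gain}(A\mid V)=\mathrm{cost}(V)-\mathrm{cost}(V\cup A).$$

We abbreviate $V\cup\{x\}$ to $V+x$, and $\mathrm{gain}(\{x\}\mid V)$ to $\mathrm{gain}(x\mid V)$.

A *greedy step* adds to $V$ a node $g\notin V$ of largest gain, with ties broken arbitrarily. Starting from $G_1=\{u_0\}$, greedy steps produce placements $G_1\subset G_2\subset\dots\subset G_n$ with $|G_t|=t$. For $t>n$ we set $G_t=G_n$. Table 1 gives an example.

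| $k$ | $k$-median | $\Vert T\Vert_k$ | $G_k$ | $\mathrm{cost}(G_k)$ |
|---|---|---|---|---|
| 1 | {0} | 6 | {0} | 6 |
| 2 | {0, 1} | 2 | {0, 1} | 2 |
| 3 | {0, 2, 3} | 0 | {0, 1, 2} | 1 |
| 4 | {0, 1, 2, 3} | 0 | {0, 1, 2, 3} | 0 |

*Table 1. Node 1 is joined to the root 0 by an edge of length 2. Leaves 2 and 3 are joined to node 1 by edges of length 1. The leaves have weight 1 and the other nodes have weight 0.*

### 2.1 Separating the Tree

In this subsection, paths and components ignore the directions of the edges. We say that $Y$ *separates* a node $g$ from a set $A$ if every path from $g$ to a node of $A$ contains a node of $Y$, possibly as an endpoint.

**Lemma 2.1.** *Let $V\subseteq Y$ be placements.*

*(a) For every node $z$, $\mathrm{gain}(z\mid Y)\le\mathrm{gain}(z\mid V)$.*

*(b) If $Y$ separates $g$ from $A$, then $\mathrm{gain}(A\mid Y+g)=\mathrm{gain}(A\mid Y)$.*

**Proof:** (a) Node $v$ contributes $w(v)\max\{0,\delta_V(v)-d(v,z)\}$ to $\mathrm{gain}(z\mid V)$, and $\delta_Y(v)\le\delta_V(v)$.

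(b) Fix a node $v$ and let $B=\{x: d(v,x)<\delta_Y(v)\}$. The set $B$ is an initial segment of the path from $v$ to the root, and it is disjoint from $Y$. Hence it cannot contain both $g$ and a node of $A$.

If $B\cap A=\emptyset$, then $v$ contributes zero to both gains. If $g\notin B$, then $\delta_{Y+g}(v)=\delta_Y(v)$ and $\delta_{(Y\cup A)+g}(v)=\delta_{Y\cup A}(v)$, so $v$ again contributes equally to both. ∎

We now measure how far a placement $Y$ is from containing a fixed set $A$. Define

$$\Phi(Y)=\sum_C\bigl(2|A\cap C|-1\bigr),$$

where $C$ ranges over the components of $T-Y$ that meet $A$. Then $\Phi(Y)$ is a nonnegative integer, and it is zero exactly when $A\subseteq Y$. If $A$ is nonempty, then $\Phi(Y)\le2|A|-1$.

**Lemma 2.2.** *Adding a node to $Y$ never increases $\Phi(Y)$. Moreover, if $A\not\subseteq Y$, then for every node $g$ there is a node $z$ such that $Y+z$ separates $g$ from $A$ and $\Phi(Y+z)<\Phi(Y)$.*

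**Proof:** Suppose we add a node $z$ of a component $C$ of $T-Y$, and let $a=|A\cap C|$. If $a=0$, then $\Phi$ does not change. Otherwise only the term $2a-1$ is affected.

- If $z\in A$, it is replaced by terms summing to at most $2a-2$.
- If $z\notin A$, it is replaced by terms summing to $2a-c$, where $c\ge1$ is the number of components of $C-z$ that meet $A$.

So $\Phi$ never increases, and it decreases when $z\in A$ or $c\ge2$.

Now let $g$ be given. If $Y$ already separates $g$ from $A$, take any $z\in A\setminus Y$. Otherwise $g$ lies in a component $C$ of $T-Y$ that meets $A$. Re-root $C$ at $g$, and let $z$ be the lowest common ancestor of $A\cap C$ in the re-rooted tree.

Every path from $g$ to $A\cap C$ contains $z$, and every path from $g$ to $A\setminus C$ meets $Y$. Hence $Y+z$ separates $g$ from $A$. Since $z$ is the lowest common ancestor, either $z\in A$ or at least two components of $C-z$ meet $A$. In both cases $\Phi$ decreases. ∎

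### 2.2 The Greedy Bound

A greedy node may take away part of the gain of many optimal proxies at once. To control this, we shield the optimal proxies from it by the node $z$ of Lemma 2.2. This node exists only in the analysis, and the greedy node gains at least as much as $z$ would have.

**Theorem 2.3.** *Let $T$ be a directed tree with nonnegative weights and lengths, $X$ a placement, and $A$ a nonempty set of nodes. Starting from $X$, at most $2|A|-1$ greedy steps yield a placement of cost at most $\mathrm{cost}(X\cup A)$. In particular,*

$$\mathrm{cost}(G_{2k-2})\le\|T\|_k\qquad\text{for all }2\le k\le n.$$

**Proof:** Let $X_0=X$, and let $X_{t+1}=X_t+g_t$ be the successive greedy placements. We build placements $Y_t\supseteq X_t$, starting with $Y_0=X$.

Suppose that $A\not\subseteq Y_t$. Then $X_t$ is not the whole tree, so $g_t$ exists. Let $z_t$ be the node given by Lemma 2.2 for $Y_t$ and $g_t$, and set

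$$Y_{t+1}=Y_t+z_t+g_t.$$

Then $Y_{t+1}\supseteq X_{t+1}$ and $\Phi(Y_{t+1})<\Phi(Y_t)$. So the construction stops at some $\tau\le2|A|-1$, with $A\subseteq Y_\tau$.

For $t<\tau$ we have

$$
\begin{aligned}
\mathrm{gain}(A\mid Y_t)&\le \mathrm{gain}(A+z_t\mid Y_t)\\
&=\mathrm{gain}(z_t\mid Y_t)+\mathrm{gain}(A\mid Y_t+z_t)\\
&=\mathrm{gain}(z_t\mid Y_t)+\mathrm{gain}(A\mid Y_{t+1}),
\end{aligned}\tag{1}
$$

where the last equality is Lemma 2.1(b). By Lemma 2.1(a) and the choice of $g_t$,

$$\mathrm{gain}(z_t\mid Y_t)\le\mathrm{gain}(z_t\mid X_t)\le\mathrm{gain}(g_t\mid X_t)=\mathrm{cost}(X_t)-\mathrm{cost}(X_{t+1}).\tag{2}$$

Substitute (2) into (1) and sum over $t<\tau$. Since $\mathrm{gain}(A\mid Y_\tau)=0$, we obtain

$$\mathrm{gain}(A\mid X)\le\mathrm{cost}(X)-\mathrm{cost}(X_\tau).$$

This says that $\mathrm{cost}(X_\tau)\le\mathrm{cost}(X\cup A)$.

For the last assertion, take $X=\{u_0\}$ and let $A$ consist of the other $k-1$ nodes of a $k$-median. Then $|X_\tau|\le 1+(2k-3)$, and further steps do not increase the cost. ∎

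## 3 The Algorithm

We now show how to compute the greedy order. Arithmetic operations are counted at unit cost. For the current placement, we maintain three values for each node $v$:

- $p(v)$, the lowest ancestor of $v$ that is a proxy;
- $\delta(v)=d(v,p(v))$;
- the *flow* $f(v)$, which is the total weight of the nodes $x\in T_v$ whose path to $v$, endpoints included, contains no proxy.

A new proxy at $v$ intercepts exactly the requests counted in $f(v)$, and shortens each of their paths by $\delta(v)$. Its gain is therefore $f(v)\delta(v)$.

```
L1: Output u0. Compute p, δ and f for the placement {u0}.
L2: While some node v has f(v)δ(v) > 0 do
L3:     Output a node g maximizing f(g)δ(g); q ← p(g).
L4:     For each v strictly between g and q: f(v) ← f(v) − f(g).
L5:     For each v in T_g with p(v) = q: p(v) ← g; δ(v) ← d(v,g).
L6:     f(g) ← 0.
L7: Output the remaining nodes in any order.
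```

Line L7 is correct because, by Lemma 2.1(a), a zero gain remains zero. The nodes of line L5 form a connected set containing $g$. If each new proxy is deleted from its parent's list of children, a search from $g$ finds them in time proportional to their number.

One iteration may change the gain of almost every node, through either L4 or L5. The next two lemmas deal with these lines. The first shows that the greedy rule itself limits how often a request is redirected.

**Lemma 3.1.** *If the weights and lengths are nonnegative integers and $\|T\|_1\ge1$, then each node is updated in line L5 at most $1+\log_2\|T\|_1$ times.*

**Proof:** Let $s_0=u_0,s_1,\dots,s_r$ be the successive values of $p(v)$, and assume $r\ge1$. For $j\ge1$, let $f_j$ be the flow of $s_j$ when it is chosen, and let $d_j=d(s_j,s_{j-1})$. Its gain is then $\gamma_j=f_jd_j$. All three numbers are positive integers.

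Let $1\le j<r$. Just before $s_j$ is chosen, the only proxy on the path from $v$ to $s_{j-1}$ is $s_{j-1}$, and this path contains $s_{j+1}$ below $s_j$. Flows never increase, so at that moment $s_{j+1}$ has gain at least $f_{j+1}(d_j+d_{j+1})$. As $s_j$ was preferred, $\gamma_j\ge f_{j+1}d_j+\gamma_{j+1}$. Dividing by $\gamma_j=f_jd_j$ gives

$$\frac{f_{j+1}}{f_j}+\frac{\gamma_{j+1}}{\gamma_j}\le1.$$

Hence $f_{j+1}\gamma_{j+1}\le f_j\gamma_j/4$. Since $f_r\gamma_r\ge1$ and $f_1\gamma_1\le\gamma_1^2\le\|T\|_1^2$, we get $4^{r-1}\le\|T\|_1^2$. ∎

For line L4 we use a kinetic tournament [14] with lazy updates, a device known in programming contests as a kinetic segment tree. We prove the bound needed here.

**Lemma 3.2.** *Consider a sequence of $m\le n$ items, each carrying two numbers $f$ and $\delta$, under the following operations:*

- *Set: read or overwrite the numbers of one item;*
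- *Subtract: subtract $a\ge0$ from $f$ throughout an interval on which $\delta$ is nondecreasing.*

*An item maximizing $f\delta$ can be maintained in $O(m)$ space, so that initialization and $Q$ operations take $O((m+Q)\log^2n)$ time.*

**Proof:** Build a balanced binary tree over the sequence. The *winner* of a vertex is the leftmost item below it that maximizes $f\delta$. An internal vertex is called *left* or *right* according to the child that supplies its winner.

Let $l$ and $r$ be the winners of the left and right children of $y$. If $y$ is right and $\delta(r)>\delta(l)$, the *slack* of $y$ is

$$\frac{f(r)\delta(r)-f(l)\delta(l)}{\delta(r)-\delta(l)}.$$

All other vertices have slack $\infty$. Each vertex $y$ stores its winner with the two numbers of that item, and the least slack $\sigma(y)$ in its subtree. These fields can be recomputed from the children in constant time. The vertex also stores a pending subtraction, which is handed down before its children are visited.

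A Set walks down to one leaf and recomputes the ancestors of that leaf. A Subtract splits its interval into $O(\log n)$ subtrees, treats each of them, and then recomputes their $O(\log n)$ ancestors. A subtree with root $y$ is treated as follows.

- If $a<\sigma(y)$, then by induction from the leaves no winner in the subtree changes, and each finite slack falls by $a$. We update the fields of $y$, add $a$ to its pending subtraction, and stop.
- Otherwise, we treat both children recursively and then recompute $y$.

It remains to count the occurrences of the second case. Inside a treated subtree, a subtraction never turns a left vertex into a right one. Indeed, let $\delta^*$ be the largest $\delta$ below its left child. The left maximum falls by at most $a\delta^*$, while every value on the right falls by at least $a\delta^*$.

Now suppose that $a\ge\sigma(y)$, and take a lowest vertex of slack $\sigma(y)$ in the subtree of $y$. Subtracting $\sigma(y)$ leaves the winners of its children unchanged and turns it from right to left. It stays left when the rest of $a$ is subtracted. Thus the second case occurs only at ancestors of vertices that turn from right to left, and it costs $O(\log n)$ time per such turn.

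Initially fewer than $m$ vertices are right. An operation creates right vertices only among the $O(\log n)$ recomputed ancestors. So there are $O(m+Q\log n)$ turns in all, and the bound follows. ∎

**Theorem 3.3.** *For nonnegative real weights and lengths, $G_1,\dots,G_t$ can be computed, as an ordered list of nodes, in $O(nt)$ time and $O(n)$ space. For nonnegative integer weights and lengths, the whole greedy order can be computed in $O(n\log^2n\,\log(n+\|T\|_1))$ time and $O(n)$ space. This is $O(n\log^3n)$ time when the integers are polynomially bounded.*

**Proof:** Line L1 and each iteration can be carried out directly in $O(n)$ time. This gives the first statement.

For the second, partition $T$ into heavy paths [15], so that the path from any node to the root meets $O(\log n)$ of them. Store each heavy path, from top to bottom, in the structure of Lemma 3.2, and keep the winners of all the paths in a heap. The space is $O(n)$. The heap answers lines L2 and L3, and it is updated in $O(\log n)$ time after each operation.

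The nodes of line L4 form $O(\log n)$ intervals of heavy paths. They are all served by $q$, so $\delta$ is nondecreasing on each interval. Hence L4 takes $O(\log n)$ Subtract operations. Lines L5 and L6 take one Set operation per node, with $d(v,g)$ obtained as a difference of precomputed distances to the root.

There are fewer than $n$ iterations. By Lemma 3.1, the total number of operations is therefore $O(n\log(n+\|T\|_1))$, and Lemma 3.2 gives the running time. ∎

## 4 A Matching Lower Bound

We now show that no nested sequence improves on Theorem 2.3. The proof bounds a weighted average of the sizes, in the spirit of the duality argument for randomized bidding in [6]. Put $\pi_1=1$ and $\pi_j=\frac1{j(j-1)}$ for $j\ge2$.

**Theorem 4.1.** *For every integer $N\ge2$ and every $\alpha\ge1$ there is a directed tree on $2N$ nodes with the following property. If $V_2\subseteq\dots\subseteq V_{N+1}$ are placements with $\mathrm{cost}(V_k)\le\alpha\|T\|_k$ for each $k$, then*

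$$\sum_{k=2}^{N+1}\pi_{k-1}\bigl(|V_k|-(2k-2)\bigr)\ge0.\tag{3}$$

**Proof:** The nodes are $0,1,\dots,2N-1$. The root is $0$, and the parent of $v\ge1$ is $\lfloor v/2\rfloor$. The leaves $N,\dots,2N-1$ have weight 1, and the other nodes have weight 0.

Fix an integer $M>\alpha N$. Let $h(v)=M^{N-1-v}$ for $v<N$, and $h(v)=0$ for $v\ge N$. The edge above $v$ has length $h(\lfloor v/2\rfloor)-h(v)>0$. Thus a leaf served by $x$ pays $h(x)$.

For $1\le j\le N$, write $U_j=V_{j+1}\setminus\{0\}$. We first show that

$$\text{every leaf has an ancestor }x\in U_j\text{ with }x\ge j.\tag{4}$$

Every leaf has an ancestor among the $j$ nodes $j,\dots,2j-1$, so $\|T\|_{j+1}\le Nh(j)$. If (4) failed, a single leaf would pay at least $h(j-1)>\alpha Nh(j)$ under $V_{j+1}$, contrary to the hypothesis.

Say that $U_j$ *covers* a node $v\ge1$ if every leaf of $T_v$ has an ancestor in $U_j\cap T_v$. By (4), $U_1$ covers node 1, and $U_{v+1}$ covers both children of $v$ whenever $1\le v<N$.

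Let $\Pi(j)=\pi_j+\dots+\pi_N$. Then $\Pi(1)=2-\frac1N$, and $\Pi(j)=\frac1{j-1}-\frac1N$ for $j\ge2$. Consequently, for $1\le v<N$ and $j\le\lfloor v/2\rfloor+1$,

$$\Pi(j)\ge\frac2v-\frac1N\ge2\,\Pi(v+1).\tag{5}$$

For $v\ge1$, define

$$S(v)=\sum_{i=1}^N\pi_i\,|U_i\cap T_v|,\qquad R(v)=2\sum_{x\in T_v,\;x<N}\Pi(x+1).$$

We claim that *if $U_j$ covers $v$ and $j\le\lfloor v/2\rfloor+1$, then $S(v)\ge\Pi(j)+R(v)$.* Since the sets are nested, a node of $U_j\cap T_v$ contributes at least $\Pi(j)$ to $S(v)$. We argue by induction from the leaves.

- If $v$ is a leaf, then $v\in U_j$ and $R(v)=0$, so the claim holds.
- If $v<N$ and $v\in U_j$, apply the claim to both children with index $v+1$. This gives
$$S(v)\ge\Pi(j)+2\Pi(v+1)+R(2v)+R(2v+1)=\Pi(j)+R(v).$$
- If $v<N$ and $v\notin U_j$, then $U_j$ covers both children. Apply the claim to them with index $j$, and use (5). This gives
$$S(v)\ge2\Pi(j)+R(2v)+R(2v+1)\ge\Pi(j)+R(v).$$

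Taking $v=j=1$ in the claim, we obtain

$$\sum_{j=1}^N\pi_j|U_j|\ \ge\ \Pi(1)+2\sum_{x=1}^{N-1}\Pi(x+1)\ =\ \sum_{j=1}^N\pi_j(2j-1).$$

This is (3), since $|V_{j+1}|=|U_j|+1$. ∎

**Corollary 4.2.** *Consider the tree of Theorem 4.1.*

*(a) For every $2\le k\le N+1$, the greedy order needs exactly $2k-2$ proxies to reach cost at most $\|T\|_k$.*

*(b) Suppose a random nested sequence always has $\mathrm{cost}(V_k)\le\alpha\|T\|_k$, and has $\mathbb E|V_k|\le\beta k$, for all $k$. Then $\beta\ge2-4/\ln N$.*

*Hence the optimal size-competitive ratio on directed trees is exactly 2, with or without randomization.*

**Proof:** (a) Let $V_k$ be the first greedy placement of cost at most $\|T\|_k$. These sets are nested, and by Theorem 2.3 no term of (3) is positive. So every term is zero.

(b) Taking expectations in (3) gives

$$(2-\beta)\sum_{j=1}^N(j+1)\pi_j\le2\,\Pi(1)<4,$$

and the sum on the left is at least $\ln N$. The last assertion follows from Theorem 2.3 and from (b) with $\alpha=1$ and $N\to\infty$. ∎

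## Appendix: Other Networks

In an undirected tree, a request goes to the nearest facility in any direction, and no facility is prescribed. The greedy order starts with a 1-median.

**Theorem A.1.** *In an undirected tree with nonnegative weights and lengths, in which every node may host a facility, the first $2k-1$ greedy facilities cost no more than a $k$-median.*

**Proof:** Let $d$ be the undirected distance. Allow every set of nodes as a placement, and put $\delta_\emptyset(v)=D$ for a constant $D$ larger than all distances. A greedy step from $\emptyset$ then selects a 1-median.

The proof of Lemma 2.1 used the directions of the edges only to show that $\{x:d(v,x)<\delta_Y(v)\}$ is connected. This set is now a ball in a tree, so it is still connected. Lemma 2.2 does not involve distances. Hence the proof of Theorem 2.3 applies, with $X=\emptyset$ and $A$ a $k$-median. ∎

The lower bound of Section 4 does use the directions. We do not know whether some other order achieves a factor below 2 on undirected trees.

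Finally, the greedy rule has no constant factor on directed series-parallel networks. Take a root, two nodes $a$ and $b$, and nodes $a_i,b_i,c_i$ for $1\le i\le m$. The nodes $a_i$ and $b_i$ have weight $2^i$, and all others have weight 0. The arcs $a_i\to a$, $a_i\to c_i$, $b_i\to b$ and $b_i\to c_i$ have length 0. Their reverse arcs have length 1, as do the arcs from $a$ and $b$ to the root. The underlying graph consists of $m+1$ internally disjoint paths from $a$ to $b$.

The root together with $a$ and $b$ has cost 0. Now suppose that $c_m,\dots,c_{j+1}$ have been added to the root. Then $c_j$ gains $2^{j+1}$, each of $a$ and $b$ gains $2^{j+1}-2$, and every other node gains at most $2^j$. So the greedy rule chooses $c_m,\dots,c_1$ in turn, and it needs $m+1$ proxies to match a 3-median.
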